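# Near-Minimax Service Offloading Under Drifting Markov Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online offloading to a network of finite-buffer machines when demand follows an unknown Markov chain whose transition matrix moves by at most $Ls^\alpha$ in $s$ slots. The main theorem of Tekin and van der Schaar gives average regret $\delta$ when $L$ is of order $\delta^{3\alpha+1}$, assuming known drift and bounded mixing time, cover time and fundamental matrix. We show that order $\delta^{2\alpha+1}$ suffices, up to logarithms, with none of these assumptions and against a stronger benchmark. The number of queue configurations enters our bound only through its logarithm. A lower bound shows that the exponents of the drift, the horizon and the number of demand states are optimal. For slow drift and long horizons, so is the exponent of the buffer size.**

***Index Terms*—Online learning, service offloading, exogenous Markov demand, dynamic regret, anchored value iteration.**

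## I. Introduction

A machine that serves nearby mobile devices can relieve its own congestion by passing requests to a neighbor. This uses buffer space that the neighbor may soon need. Whether it is wise depends on where demand will appear next, and the law of the demand is unknown and changes with user activity.

Tekin and van der Schaar [1] model the demand at $K$ machines as a Markov chain on $M=(n_{\max}+1)^K$ states with $\|P^t-P^{t'}\|_\infty\le L|t-t'|^\alpha$. Their Theorem 1 gives average regret $\delta$ against piecewise stationary policies if, up to constants and logarithms,

$$L\le\frac{\big(\delta/(K(n_{\max}-c))\big)^{3\alpha+1}}{(n_{\max}^{2K}\,\tau_{\rm cov})^{\alpha}\,(\zeta+1)^{2\alpha+1}}.\tag{1}$$

Here $c$ is the service rate, $\tau_{\rm cov}\ge M-1$ bounds the cover time, and $\zeta$ bounds the fundamental matrix. Later algorithms for general Markov decision processes (MDPs) improve the power of $\delta$ when $\alpha=1$ [2], [3]. They pay polynomially for the diameter and for the number of queue configurations, which is exponential in $K$.

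This paper identifies the rate that governs the problem. Let $H$ be the number of slots needed to empty a full buffer, let $T$ be the horizon, and put

$$\rho=\max\Big\{(MH/T)^{1/2},\ (M^\alpha H^{\alpha+1}L)^{1/(2\alpha+1)}\Big\}.$$

We give an algorithm whose average regret against the best informed policy is

$$\tilde O\big(c\rho\,\min\{\sqrt H,\ 1+M\rho\}\big),$$

where $\tilde O$ hides logarithms, including powers of $K\le\log_2M$. The algorithm knows neither $L$ nor $\alpha$, and the chain may be periodic or reducible. We also prove a lower bound of order $c\rho$ on systems with bounded $n_{\max}$. The two bounds match up to logarithms when $H$ is bounded or $\rho\le 1/M$. To our knowledge, these are the first matching bounds for continuing control driven by a drifting exogenous chain.

The main difficulty is to obtain the right power of $M$ without mixing, since demand states are then sampled at unrelated rates. We handle it with an anchored value iteration in which each demand state has its own clock. A clock advances only as far as the data certify that the clocks of its successors allow.

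Section II describes the model. Section III gives the algorithm and its regret, and Section IV gives the lower bound. Section V discusses related work, and Section VI concludes.

## II. Problem Formulation

There are $K$ machines on a graph. Each serves $c\ge1$ tasks per slot and holds at most $L_\lambda\ge c$ tasks. We write

$$B=KL_\lambda,\qquad C=Kc,\qquad H=L_\lambda/c=B/C.$$

In slot $t$ the controller observes the queues $x_t\in\mathcal X=\{0,\dots,L_\lambda\}^K$ and the new requests $n_t\in\mathcal M=\{0,\dots,n_{\max}\}^K$. Superscripts denote coordinates, and $M=|\mathcal M|$.

An action $a$ admits $a^{il}$ requests from region $l$ to machine $i$, for $l$ within $k_0$ hops of $i$. It is feasible at $(x,n)$ if

$$\sum_i a^{il}\le n^l\ \ \text{for all } l,\qquad \sum_{l:\,{\rm dist}(i,l)\ge j}a^{il}\le(\theta_j-x^i)^+\ \ \text{for all } i \text{ and } 0\le j\le k_0 .$$

Here $\theta_0=L_\lambda$, and the thresholds $\theta_j\le L_\lambda$ account for transmission delay. The next queue state $x\oplus a$ has coordinates $(x^i+\sum_la^{il}-c)^+$. This is the model of [1], with the positive parts made explicit.

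Let $|a|\le B$ be the number of admitted requests. The others are denied. In $s$ consecutive slots, any policy admits at most $Cs+B$ requests.

We write $\lesssim$ for inequality up to a universal constant, and ${\rm sp}(v)=\max v-\min v$. For a distribution $P$, $Pf$ is the mean of $f$. We often use

$$|Pf-P'f|\le\tfrac12\|P-P'\|_1\,{\rm sp}(f).\tag{2}$$

### A. Assumptions on the Demand

Given the past, $n_{t+1}$ has law $P^t(n_t,\cdot)$. The matrices $P^t$ are fixed in advance and unknown. We allow a known partition of $\mathcal M$ into $m$ *groups* such that states in one group have the same row in every $P^t$. The general model is $m=M$. Demand that is independent over time, with arbitrary correlation across machines, has $m=1$.

**Assumption 1:** $\|P^t-P^{t'}\|_\infty\le L|t-t'|^\alpha$ for some unknown $L\ge0$ and $\alpha\in(0,1]$, where the norm is the largest absolute row sum.

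By the triangle inequality, the condition with $\alpha>1$ implies the condition with $\alpha=1$.

Cut $\{1,\dots,T\}$ into *rounds* of length $w\le T$, the last possibly shorter. Let $\Delta_r$ be the largest distance between the first matrix of round $r$ and any matrix of that round. Our upper bound uses Assumption 1 only through

$$\sum_r\Delta_r\le2LTw^{\alpha-1}\qquad\text{for all }w\le T.\tag{3}$$

It therefore also holds, with $\alpha=1$, under the variation budget $\sum_t\|P^{t+1}-P^t\|_\infty\le LT$.

### B. Definition of Regret

A *comparator* is any nonanticipating policy. It may be randomized and history dependent, and it may know every $P^t$. Let $r_t$ and $r_t^*$ be the numbers admitted by the learner and by the comparator. The regret is

$$R_T=\frac1T\sup_{\text{comparators}}E\sum_{t=1}^T(r^*_t-r_t).$$

This is the excess number of denials per slot. It is at least the regret defined in [1].

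A policy has *round regret* at most $R$ if $E\sum_{t\le s}(r_t^*-r_t)\le R$ for every comparator, every $s\le w$, and all initial demands and queues. Here time is counted from the start of the round, and the two policies may start from different queues.

### C. Two Properties of the Queues

Let $d(x,y)=\sum_i(x^i-y^i)^+$. Let $\mathcal V$ be the set of $v:\mathcal X\to\mathbb R$ with $v(y)-v(x)\le d(x,y)$ for all $x,y$. It is convex, contains $0$, and is closed under adding constants. Its members have span at most $B$. Define

$$(\Phi_nv)(x)=\max_{a\text{ feasible at }(x,n)}\{|a|+v(x\oplus a)\},\qquad(\Pi v)(x)=\max_y\{v(y)-d(x,y)\}.$$

Both maps are monotone and commute with adding constants, so both are nonexpansive in ${\rm sp}$. By the triangle inequality for $d$, the map $\Pi$ takes values in $\mathcal V$. It is the identity on $\mathcal V$.

**Lemma 1:** If $a$ is feasible at $(y,n)$, then some $a'$ feasible at $(x,n)$ satisfies

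$$|a|-|a'|+d(x\oplus a',y\oplus a)\le d(x,y).$$

Consequently $\Phi_n\mathcal V\subseteq\mathcal V$. Moreover, a controller can imitate another policy from any slot onward and lose at most $B$ admissions in total.

*Proof:* At machine $i$, let $D=(x^i-y^i)^+$. Remove $u=\min\{D,\sum_la^{il}\}$ of the requests assigned to $i$, farthest first. Each constrained sum falls by $D$ or to zero, so the result is feasible at $x$. After service, the imitating queue exceeds the other by at most $D-u$. Summing over $i$ proves the inequality. Applying it to a maximizer in $(\Phi_nv)(y)$ gives the first consequence, and telescoping it over time gives the second. ∎

The next lemma is the usual combination of experts under switching costs [4], [5].

**Lemma 2:** Consider finitely many policies $e$ with prior probabilities $\pi_e$, and a horizon $s$. There is a randomized policy whose expected number of admissions, on every demand sequence of length at most $s$, falls short of that of each $e$ by at most

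$$\sqrt{BCs}\,\big(3+\log(1/\pi_e)\big)+3B.$$

*Proof:* Simulate each policy on its own copy of the queues. Its gain in a slot is the number of tasks it serves, which lies in $[0,C]$. Over any interval, gains and admissions differ by at most $B$.

Exponential weights with rate $\eta=(BCs)^{-1/2}$ has regret at most $\log(1/\pi_e)/\eta+\eta C^2s/8$ for these gains. No probability decreases by more than a factor $e^{-\eta C}$ in one slot. We can therefore sample the policy to be imitated so that it changes with probability at most $\eta C$ per slot.

By Lemma 1, on each stretch between changes we admit at least the gain of the imitated policy minus $2B$. The expected number of stretches is at most $1+\eta Cs$. Converting the gain of $e$ to admissions costs another $B$. Adding these terms and using $C\le B$ gives the claim. ∎

## III. Online Learning of the Offloading Policy

We give two learners for a single round and then combine them. The round length $w\ge\max\{2,m\}$ is a power of two, and

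$$h=1+\log w,\qquad\iota=\log(2w^4|\mathcal X|^2)\ge h.$$

Let $P$ be the first matrix of the round, and suppose that $\|P^t-P\|_\infty\le\Delta$ throughout the round. A short last round is extended using $P$. When the group or slot is clear, $P$ and $P^t$ also denote the corresponding rows. We write $E_t$ for expectation given the history up to and including the actions in slot $t$.

### A. Self-Clocked Anchored Iteration (SAI)

SAI takes $w$ and $\Delta$ as inputs. Put $S_{\max}=2B\log w$ and $\Gamma=2Bh$. For each group $g$ it keeps a table $W_g:\mathcal X\to\mathbb R$ and a clock $S_g\in[0,S_{\max}]$. For $n$ in group $g$, these determine

$$p(n)=e^{-S_g/(2B)},\qquad V(\cdot,n)=(1-p(n))\,\Psi_nW_g,\qquad A(n)=S_g+Bp(n),\tag{4}$$

where $\Psi_nW=\Phi_n\Pi W-(\Phi_n\Pi W)(0)$. Thus $V(\cdot,n)\in\mathcal V$ is a Bellman update pulled toward the anchor $0$. The quantity $A(n)$ increases with $S_g$, and $B\le A(n)\le S_{\max}+B/w\le\Gamma$.

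Write $(v,a)\preceq(v',a')$ if ${\rm sp}(v'-v)\le a'-a$. This relation is transitive and is preserved by averaging. The definitions in (4) are chosen so that

$$(W_g,S_g)\preceq(W'_g,S'_g)\ \Longrightarrow\ (V(\cdot,n),A(n))\preceq(V'(\cdot,n),A'(n)).\tag{5}$$

To see this, move linearly from the first pair to the second, using $S$ as the parameter. The table has speed at most $1$ in ${\rm sp}$. Hence $V(\cdot,n)$ has speed at most $(1-p)+B|dp/dS|=1-p/2=dA/dS$, and (5) follows by integration.

We next define the statistics used to advance a clock. For $x,y\in\mathcal X$ let

$$F^{xy}(n)=A(n)+V(x,n)-V(y,n).$$

Fix a group $g$. Let $t_1<t_2<\cdots$ be the slots in which it is visited, and let $z_k=n_{t_k+1}$. A subscript $(k)$ denotes a value just after the update in slot $t_k$, and $V_{(0)},A_{(0)},F^{xy}_{(0)}$ are zero. For $1\le k\le j$ define

$$G^{xy}_{k,j}=\sum_{i=1}^k\frac{F^{xy}_{(i)}-F^{xy}_{(i-1)}}{j-i+1},\qquad\text{so that}\qquad\sum_{k=1}^jG^{xy}_{k,j}=F^{xy}_{(j)}.$$

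In the sum $\sum_kG^{xy}_{k,j}(z_k)$, each increment of $F^{xy}$ is averaged over the samples drawn after it was determined. We use the damped version

$$\ell_j(x,y)=\max_{\beta\in\{1,2,4,\dots,w\}/\Gamma}\ \frac1\beta\Big[\sum_{k=1}^j\log\big(1+\beta G^{xy}_{k,j}(z_k)\big)-\iota\Big]-\Gamma\Delta h.$$

An update consists of $u:\mathcal X\to\mathbb R$ and a number $\eta$ satisfying

$$0\le\eta+u(x)-u(y)\le\big[\ell_j(x,y)-S_g-W_g(x)+W_g(y)\big]^+\quad\text{for all }x,y.\tag{6}$$

> **Self-Clocked Anchored Iteration (SAI)**
> 1. Input $w$ and $\Delta$. Set $W_g=0$ and $S_g=0$ for all $g$. In each slot $t$, perform steps 2–4.
> 2. Observe $(x_t,n_t)$. Let $g$ be the group of $n_t$, and let $j$ be the number of earlier visits to $g$.
> 3. If $j\ge1$, maximize $\eta$ subject to (6) and $\eta\le S_{\max}-S_g$. Add $u$ to $W_g$ and $\eta$ to $S_g$.
> 4. Take a feasible action that maximizes $|a|+W_g(x_t\oplus a)$.

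Fig. 1. Pseudocode for SAI.

The linear program in step 3 is feasible at $(0,0)$. The left inequalities in (6) say that ${\rm sp}(u)\le\eta$, so (5) applies to every update. Hence each increment of $F^{xy}$ lies between $0$ and twice the corresponding increment of $A$. Also, ${\rm sp}(W_g)\le S_g$ at all times.

**Lemma 3:** With probability at least $1-1/w$, for every group $g$, every visit number $j$ that occurs, and all $x,y$,

$$PF^{xy}_{(j)}-e_{g,j}\le\ell_j(x,y)\le PF^{xy}_{(j)}.$$

The errors $e_{g,j}\ge0$ satisfy $\sum_{g,j}e_{g,j}\lesssim\Gamma\sqrt{\iota hmw}+\Gamma\iota+\Gamma\Delta hw$ on every sample path.

*Proof:* Fix $g,j,x,y,\beta$ and write $G_k=G_{k,j}^{xy}$. This function is known in slot $t_k$, and $0\le G_k\le2\Gamma/(j-k+1)$. Put $b_k=\Gamma\Delta/(j-k+1)$, so that $\sum_kb_k\le\Gamma\Delta h$. By (2),

$$E_{t_k}[1+\beta G_k(z_k)]\le\exp\{\beta(PG_k+b_k)\}.$$

Next, $1/(1+\beta G)=1-\beta G/(1+\beta G)$, and $G/(1+\beta G)$ lies between $(G-\beta G^2)^+$ and $G$. Hence

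$$E_{t_k}\big[1/(1+\beta G_k(z_k))\big]\le\exp\{-\beta(PG_k-\beta PG_k^2-b_k)\}.$$

Divide each random variable by its bound and multiply over the visits $k\le j$ that occur. Both products have mean at most $1$. By Markov's inequality, outside an event of probability $2e^{-\iota}$, whenever visit $j$ occurs we have

$$-\beta\sum_kPG_k^2-\Gamma\Delta h-\frac\iota\beta\ \le\ \frac1\beta\sum_k\log(1+\beta G_k(z_k))-PF^{xy}_{(j)}\ \le\ \Gamma\Delta h+\frac\iota\beta.$$

There are at most $w^3|\mathcal X|^2$ choices of $(g,j,x,y,\beta)$, so all these inequalities hold with probability at least $1-1/w$. The right inequality gives $\ell_j(x,y)\le PF^{xy}_{(j)}$.

For the other direction, put

$$q_j=\Gamma\sum_{i\le j}\frac{P(A_{(i)}-A_{(i-1)})}{j-i+1}.$$

Then $q_j\le\Gamma^2$ and $\sum_jq_j\le\Gamma^2h$. Since $G_k\le G_j$, we have $\sum_kG_k^2\le G_jF^{xy}_{(j)}$, and therefore $\sum_kPG_k^2\le4q_j$ for all $x,y$. Choose the largest grid value $\beta\le\sqrt{\iota/q_j}$, which exists because $q_j\le\Gamma^2$. This gives the lower bound with

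$$e_{g,j}=8\sqrt{\iota q_j}+2\iota\Gamma/w+2\Gamma\Delta h.$$

There are $w$ pairs $(g,j)$, and their $q_j$ sum to at most $m\Gamma^2h$. Cauchy–Schwarz completes the proof. ∎

**Lemma 4:** The round regret of SAI is $\lesssim Bh^{3/2}\sqrt{\iota mw}+Bh^2\Delta w$.

*Proof:* The round regret is at most $Bw$, so we may assume $\iota\le w$.

*Step 1: the updates are valid and make progress.* Work on the event of Lemma 3, fix $g$, and set $e_{g,0}=0$. We claim that after the update in slot $t_{j+1}$,

$$(W_g,S_g)\preceq(PV_{(j)},PA_{(j)}),\qquad S_g\ge\min\{S_{\max},\,PA_{(j)}-2e_{g,j}\},\tag{7}$$

where $P$ averages over the demand argument. This is clear for $j=0$.

For $j\ge1$, induction and (5) show that the first relation holds before the update. At that moment let $D=PA_{(j)}-S_g$. Let $v$ be $PV_{(j)}-W_g$, shifted by a constant so that $0\le v\le D$. With $e=e_{g,j}$, the right side of (6) lies between

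$$[D+v(x)-v(y)-e]^+\quad\text{and}\quad D+v(x)-v(y).$$

Every feasible update therefore has ${\rm sp}(v-u)\le D-\eta$, which preserves the first relation.

The second relation is immediate if $D\le2e$. Otherwise let $u$ be $v$ clipped to $[e,D-e]$, and let $\eta=D-2e$. Then

$$0\le\eta+u(x)-u(y)\le(v(x)-e)^++(D-v(y)-e)^+\le[D+v(x)-v(y)-e]^+.$$

So this pair satisfies (6), as does its multiple by any number in $[0,1]$. The maximal $\eta$ is thus at least $\min\{S_{\max}-S_g,D-2e\}$, which proves (7).

*Step 2: the tables track the values.* A subscript $t$ now denotes a value after the update in slot $t$. With $g$ the group of $n_t$, put

$$f_t=PV_t\in\mathcal V,\qquad\epsilon_t=\max\{PA_t-S_{g,t},\ {\rm sp}(f_t-W_{g,t})\}.$$

We always have $0\le\epsilon_t\le\Gamma$. On the event of Lemma 3, (5) and (7) give, for $t=t_{j+1}$,

$$\epsilon_t=PA_t-S_{g,t}\le2e_{g,j}+P(A_{(j+1)}-A_{(j)})+B/w.$$

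The last term covers the case $S_{g,t}=S_{\max}$. The middle terms sum to at most $m\Gamma$, and the failure event contributes at most $\Gamma$ in expectation. Since $m,\iota\le w$,

$$E\sum_t\epsilon_t\lesssim\Gamma\sqrt{\iota hmw}+\Gamma\Delta hw.\tag{8}$$

*Step 3: the anchor weights are small.* By (4), $Bp_t(n_t)\le A_t(n_t)-PA_t+\epsilon_t$. By (2), $PA_t\ge E_tA_t(n_{t+1})-\Gamma\Delta$. Since $A$ is constant on each group and nondecreasing in time,

$$\sum_{t\ge2}(A_t-A_{t-1})(n_t)\le m\Gamma.\tag{9}$$

Telescoping along the demand sequence gives

$$E\sum_tBp_t(n_t)\le(m+1)\Gamma+\Gamma\Delta w+E\sum_t\epsilon_t.\tag{10}$$

*Step 4: regret.* Let $y_t$ be the queues of the comparator. Feasibility of its action and the greedy choice of SAI give

$$r_t^*+f_t(y_{t+1})\le(\Phi_{n_t}f_t)(y_t),\qquad r_t+f_t(x_{t+1})\ge(\Phi_{n_t}f_t)(x_t)-\epsilon_t.$$

Since $\Pi f_t=f_t$, nonexpansiveness gives ${\rm sp}(V_t(\cdot,n_t)-\Phi_{n_t}f_t)\le Bp_t(n_t)+\epsilon_t$. With $\phi_t=V_t(y_t,n_t)-V_t(x_t,n_t)$, we obtain

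$$r_t^*-r_t\le\phi_t-[f_t(y_{t+1})-f_t(x_{t+1})]+Bp_t(n_t)+2\epsilon_t.$$

The bracket is within $B\Delta$ of the conditional mean of $V_t(y_{t+1},n_{t+1})-V_t(x_{t+1},n_{t+1})$. By (5), this last variable is within $(A_{t+1}-A_t)(n_{t+1})$ of $\phi_{t+1}$. Summing over any prefix and using (9), the round regret is at most

$$2B+m\Gamma+B\Delta w+E\sum_t\big(Bp_t(n_t)+2\epsilon_t\big).$$

Now apply (8) and (10). ∎

### B. Bayes-Adaptive Planning (BAP)

The second learner has a better dependence on the buffer size, at the price of a lower-order term. Let $N_t$ be the number of earlier visits in the round to the group of $n_t$. Let $N_t(z)$ be the number of those visits that were followed by $z$. Define the add-one predictor

$$Q_t(z)=\frac{1+N_t(z)}{M+N_t}.$$

BAP uses the policy that would be optimal for the round if each $n_{t+1}$ were drawn from $Q_t$. Its value functions are defined backward over demand histories:

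$$U_{w+1}=0,\qquad U_t(\cdot\,;n_{1:t})=\Phi_{n_t}\Big(\sum_zQ_t(z)\,U_{t+1}(\cdot\,;n_{1:t},z)\Big).$$

It takes a maximizing action and does not use $\Delta$.

**Lemma 5:** The round regret of BAP is $\lesssim\sqrt{\iota hmBCw}+Bmh(\iota+M)+Bh\Delta w$.

*Proof:* Let $U^\circ_t(\cdot,n)$ be the optimal value functions for the round under the fixed matrix $P$. By Lemma 1, all $U_t$ and $U_t^\circ$ lie in $\mathcal V$. Let $y_t$ and $r'_t$ be the queues and admissions of the policy that is greedy for $U^\circ$, started at $y_1=x_1$. Define

$$\phi_t=U_t(y_t;n_{1:t})-U_t(x_t;n_{1:t}),\qquad\phi_t^\circ=U^\circ_t(y_t,n_t)-U^\circ_t(x_t,n_t).$$

Both lie in $[-B,B]$ and vanish at $t=1$ and $t=w+1$. Write $\phi_{t+1}=f_t(n_{t+1})$ and $\phi^\circ_{t+1}=f^\circ_t(n_{t+1})$, where the functions $f_t,f_t^\circ$ are determined in slot $t$. The Bellman equations give

$$\phi_t=r'_t-r_t+Q_tf_t+\gamma_t,\qquad\phi^\circ_t=r'_t-r_t+Pf^\circ_t-\gamma^\circ_t.$$

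Here $\gamma_t\ge0$ is the suboptimality under $U$ of the action taken at $y_t$. Likewise, $\gamma^\circ_t\ge0$ is the suboptimality under $U^\circ$ of the learner's action. We will bound

$$Z=E\sum_t|(P-Q_t)f_t|+2B\Delta w.$$

*Step 1: variances.* For $\xi_t=\phi_t-\phi_t^\circ$,

$$\xi_t-E_t\xi_{t+1}=\gamma_t+\gamma_t^\circ+(Q_t-P)f_t+(P-P^t)(f_t-f_t^\circ).$$

The left sides sum to zero in expectation, so $E\sum_t(\gamma_t+\gamma_t^\circ)\le Z$. It follows that

$$E\sum_t|\xi_t-E_t\xi_{t+1}|\le2Z,\qquad E\sum_t|\phi^\circ_t-E_t\phi^\circ_{t+1}|\le2(Cw+B+Z).$$

Any adapted process with $|Y_t|\le2B$ and $Y_{w+1}=0$ satisfies

$$E\sum_t{\rm Var}_t(Y_{t+1})\le E\sum_t\big[Y_t^2-(E_tY_{t+1})^2\big]\le4B\,E\sum_t|Y_t-E_tY_{t+1}|.$$

By (2), replacing $P^t$ with $P$ changes each variance by $O(B^2\Delta)$. Hence

$$E\sum_t{\rm Var}_P(f_t-f^\circ_t)\lesssim BZ,\qquad E\sum_t{\rm Var}_P(f_t^\circ)\lesssim B(Cw+B+Z).\tag{11}$$

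*Step 2: removing the drift.* Given the past, couple $n_{t+1}$ with a sample from $P(n_t,\cdot)$ so that they differ with probability at most $\Delta/2$. Within each group, the coupled samples form an initial segment of an i.i.d. sequence. Let $\tilde Q_t$ be the add-one predictor built from them.

One mismatch contributes at most $2/(M+N_t)$ to $\|Q_t-\tilde Q_t\|_1$ at each later visit to its group, and so at most $2h$ in total. Thus

$$E\sum_t|(Q_t-\tilde Q_t)f_t|\le Bh\Delta w.\tag{12}$$

*Step 3: estimation.* The function $f_t^\circ$ is one of at most $w|\mathcal X|^2$ deterministic functions. Apply Bernstein's inequality to each of them, for each group and sample size. The add-one correction contributes $O(BM/(N_t+1))$. With probability at least $1-1/w$, for all $t$,

$$|(P-\tilde Q_t)f_t^\circ|\lesssim\sqrt{\frac{\iota\,{\rm Var}_P(f_t^\circ)}{N_t+1}}+\frac{B(\iota+M)}{N_t+1}.$$

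Since $\sum_t1/(N_t+1)\le mh$, Cauchy–Schwarz and (11) give

$$E\sum_t|(P-\tilde Q_t)f_t^\circ|\lesssim\sqrt{\iota mhB(Cw+B+Z)}+Bmh(\iota+M).\tag{13}$$

For the remainder, use $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and $\sum_z(\sqrt Q-\sqrt P)^2\le{\rm KL}(P\|Q)$. After centering $v$ under $P$, these give

$$|(P-Q)v|\le2\sqrt{{\rm Var}_P(v)\,{\rm KL}(P\|Q)}+{\rm sp}(v)\,{\rm KL}(P\|Q).$$

Let $Q$ be the add-one predictor from $j$ i.i.d. samples. Jensen's inequality and the bound $E[1/(1+{\rm Bin}(j,p))]\le1/((j+1)p)$ give

$$E\,{\rm KL}(P\|Q)\le\log\sum_zP(z)^2E[1/Q(z)]\le\log\frac{M+j}{j+1}\le\frac M{j+1}.$$

Summing over all groups and all $j<w$ gives $E\sum_t{\rm KL}(P\|\tilde Q_t)\le mMh$. With (11), we get

$$E\sum_t|(P-\tilde Q_t)(f_t-f_t^\circ)|\lesssim\sqrt{mMhBZ}+BmMh.\tag{14}$$

Add (12)–(14), and absorb the terms containing $\sqrt Z$ by the AM–GM inequality. This shows that $Z$ satisfies the bound in the lemma.

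*Step 4: regret.* For any comparator with queues $y_t^*$, let $\psi_t=U^\circ_t(y^*_t,n_t)-U_t^\circ(x_t,n_t)$. The Bellman equation and (2) give

$$r_t^*-r_t\le\psi_t-E_t\psi_{t+1}+B\Delta+\gamma_t^\circ.$$

The round regret is therefore at most $2B+B\Delta w+Z$. ∎

### C. Adaptive Service Offloading (ASO)

ASO is given in Fig. 2. It needs only $T$ and the description of the system.

> **Adaptive Service Offloading (ASO)**
> 1. For each $w=2^i$ with $\max\{2,m\}\le w\le T$, form a policy that restarts every $w$ slots.
> 2. Within each round, this policy uses Lemma 2 with a uniform prior to combine BAP and the copies of SAI with $\Delta\in\{2,1,\frac12,\dots,\frac1w\}$.
> 3. Combine the policies of step 1 over the whole horizon by Lemma 2, with prior proportional to $1/(i(i+1))$.

Fig. 2. Pseudocode for ASO.

For $s\ge1$ define

$$\rho_s=\max\Big\{(ms/T)^{1/2},\ (m^\alpha s^{\alpha+1}L)^{1/(2\alpha+1)}\Big\},$$

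and note that $\rho_H\ge\sqrt H\rho_1$. Put $h_*=1+\log(m/\rho_1^2)\le1+\log T$ and $\kappa=K\log(L_\lambda+1)+h_*$.

**Theorem 1:** Under Assumption 1, or under (3) alone, ASO satisfies both of the following.

(a) If $\rho_1\le1/2$, then $R_T\lesssim\kappa^{1/2}h_*^{3/2}\,KL_\lambda\,\rho_1$.

(b) If $\rho_H\le1/2$, then $R_T\lesssim\kappa h_*\,Kc\,\rho_H\,(1+M\rho_H)$.

*Proof:* Fix a round length $w$ used by ASO. There are at most $2T/w$ rounds, so the two uses of Lemma 2 cost $O(h\sqrt{BC/w}+B/w)$ per slot. In round $r$, some copy of SAI has $\Delta_r\le\Delta\le2\Delta_r+1/w$. Summing Lemma 4 over the rounds and using (3) gives

$$R_T\lesssim Bh^{3/2}\sqrt{\iota m/w}+Bh^2Lw^\alpha.\tag{15}$$

In the same way, Lemma 5 gives

$$R_T\lesssim C\sqrt{\iota hmH/w}+Bmh(\iota+M)/w+BhLw^\alpha.\tag{16}$$

For (a), let $w$ be the largest power of two not exceeding $m/\rho_1^2$. Then $2m\le w\le T$, $h\le h_*$ and $\iota\le4\kappa$. Also $m/w\le2\rho_1^2$ and $Lw^\alpha\le\rho_1$. Substitute these in (15).

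For (b), let $w$ be the largest power of two not exceeding $mH/\rho_H^2$, which is at most $m/\rho_1^2$. The same bounds on $w$, $h$ and $\iota$ hold. Now $mH/w\le2\rho_H^2$ and $Lw^\alpha\le\rho_H/H$. Substitute these in (16) and use $B=CH$. ∎

The following corollary has the form of Theorem 1 in [1].

**Corollary 1:** Let $0<\delta\le B$ and $\Lambda=c_0\sqrt K\log^2(2mB^2/\delta)$, where $c_0$ is a sufficiently large universal constant. ASO has $R_T\le\delta$ whenever

$$L\le m^{-\alpha}\Big(\frac{\delta}{B\Lambda}\Big)^{2\alpha+1}\qquad\text{and}\qquad T\ge m\Big(\frac{B\Lambda}{\delta}\Big)^2.$$

*Proof:* The hypotheses say that $\rho:=\delta/(B\Lambda)\ge\rho_1$. Use (15) with the largest power of two $w\le m/\rho^2$. The resulting bound is $\lesssim B\rho\sqrt K(\log(2mB^2/\delta)+\log c_0)^2$, which is at most $\delta$ for large $c_0$. ∎

Compared with (1), the power of $\delta$ falls from $3\alpha+1$ to $2\alpha+1$. The factor $n_{\max}^{2K}\tau_{\rm cov}$ is replaced by $m\le M$, and no ergodicity parameter remains. For demand that is independent over time, the bound is polynomial in $K$ at every load.

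Unlike (1), our condition depends polynomially on the buffer size. The next section shows that this is unavoidable under Assumption 1.

## IV. A Lower Bound on the Regret

**Theorem 2:** Let $H\ge2$ be an integer, $n_{\max}\ge4c$, $8H\le m\le(n_{\max}+1)^{K-3}$, and $\rho_H\le10^{-8}$. There are a network and a partition into $m$ groups such that every algorithm, even one that knows $L$ and $\alpha$, has

$$R_T\ge10^{-8}\,c\,\rho_H$$

for some sequence $(P^t)$ satisfying Assumption 1.

*Proof:* Let machines $1,2,3$ form a path in that order, and let the others be isolated. Take $k_0=1$ and $\theta_1=L_\lambda$. Put $J=H-1$, $b=Jc$, $q=m-4J\ge m/2$ and $\rho=\rho_H$. After service, every queue has length at most $b$.

*The demand.* Starting from empty queues, the demand at machines $1,2,3$ repeats the following cycle.

1. *Load.* The demand is $(0,4c,0)$ for $J$ slots.
2. *Wait.* A label $u\in\{1,\dots,q\}$ is drawn uniformly, and the demand is $(0,3c,0)$. After each slot the phase ends with probability $1/H$. We call its last slot an *exit*.
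3. *Flood.* After an exit in slot $t$, the demand is $(0,0,4c)$ for $J$ slots with probability $(1+\mu_t(u))/2$. Otherwise it is $(4c,0,0)$ for $J$ slots.
4. *Drain.* The demand is zero for $J$ slots, which empties the three queues.

This chain has $q+4J=m$ states, which we distinguish by the demand at the isolated machines. Each state forms a group. Unused elements of $\mathcal M$ join the group of the last drain state.

Let $w=\lfloor mH/\rho^2\rfloor$ and $\varepsilon=\rho/1600$. Then $32H\le w\le T$. Divide time into blocks of length $w$, and draw independent uniform signs $\sigma_{i,u}$. At position $s$ of a full block $i$, set

$$\mu_t(u)=\sigma_{i,u}\,\varepsilon\,\min\{s,w-s\}/w.$$

After the last full block, set $\mu_t=0$. Then $\|P^t-P^{t'}\|_\infty\le(\varepsilon/H)\min\{1,|t-t'|/w\}$.

If the drift term attains the maximum in $\rho_H$, then $HLw^\alpha\ge\rho/2\ge\varepsilon$, so Assumption 1 holds. Otherwise $w=T$, and we use the constant bias $\mu_t(u)=\sigma_{1,u}\varepsilon/2$ instead. In both cases $|\mu_t|\le\varepsilon/2$ everywhere, and $|\mu_t|\ge\varepsilon/4$ on the middle half of each full block.

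*Admissions in one cycle.* Consider any policy. Let $\tau$ be the length of the wait, and let $x$ be the queue state just after the exit. Let $I$ be the unused service capacity of machines $1,2,3$ during the load and wait phases.

These phases admit $3c(J+\tau)-I+x^1+x^2+x^3$ out of $4cJ+3c\tau$ requests, so $x^1+x^3\le b+I$. A flood at machine 3 admits at most $4b-x^2-x^3$ requests, and a flood at machine 1 admits at most $4b-x^1-x^2$. Averaged over the flood direction, the cycle therefore admits at most

$$3c(J+\tau)+\tfrac92b+\tfrac12\mu_t(u)X_t,\qquad X_t=x^1-x^3\in[-b,b].\tag{17}$$

Our comparator simulates the learner and copies it on the isolated machines. While loading, it assigns $(2c,c,c)$ to machines $1,2,3$. While waiting, it assigns

- $(2c,c,0)$ if the current sign is $+1$ and $x^3>0$;
- $(0,c,2c)$ if the current sign is $-1$ and $x^1>0$;
- $(c,c,c)$ otherwise.

During a flood it assigns $\min\{2c,L_\lambda-x^i\}$ to each of the two reachable machines.

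This policy denies no load or wait request in region 2, and it attains (17) with its own imbalance $X_t^*$. A flood cut short by the horizon costs it at most $4b$. Hence

$$TR_T\ge\tfrac12E\sum_{\text{exits }t\le T}\mu_t(u)(X_t^*-X_t)-4b.\tag{18}$$

We average over the signs. The *schedule*, meaning all phase lengths and labels, is independent of them.

*The comparator.* Consider an exit in block $i$ with label $u$, and write $\sigma=\sigma_{i,u}$. At the first slot of this wait that lies in the block, the comparator's imbalance is independent of $\sigma$. Afterward the imbalance moves only in the direction of $\sigma$. So $E[\sigma X^*_t\mid\text{schedule}]\ge0$. Moreover, $\sigma X_t^*=b$ if at least $J$ slots of the wait lie in the block.

The middle half of a block contains at least $w/(20H)$ disjoint stretches of $5H$ slots. Each stretch has a waiting slot among its first $3H$ slots. From the first such slot, the wait lasts between $H$ and $2H$ slots with probability at least $e^{-1}(1-e^{-1})>1/5$. The comparator's contribution to (18) from one full block is therefore at least

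$$\frac12\cdot\frac\varepsilon4\cdot b\cdot\frac w{100H}=\frac{\varepsilon bw}{800H}.$$

*The learner.* Condition on the schedule, the other signs and the learner's randomness. Then $X_t$ depends on $\sigma$ only through the flood directions after the $N$ earlier exits with the same block and label. Each direction has KL divergence at most $\varepsilon^2$ between $\sigma=+1$ and $\sigma=-1$. By Pinsker's inequality, the conditional mean of $\sigma X_t$ is at most $b\varepsilon\sqrt N$.

A block has at most $2w/H$ exits. Given the exit times, the labels are independent and uniform, so the mean of $N$ is at most $2w/(Hq)\le4/\rho^2$. The learner's contribution from one block is thus at most

$$\frac12\cdot\frac\varepsilon2\cdot\frac{2b\varepsilon}\rho\cdot\frac{2w}H=\frac{\varepsilon bw}{1600H}.$$

There are at least $T/(2w)$ full blocks. Using $b/H\ge c/2$ and $H/T\le\rho^2/m\le\rho^2/16$, the regret averaged over the signs is at least

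$$\frac{c\varepsilon}{6400}-\frac{c\rho^2}4\ge10^{-8}c\rho.$$

Some choice of signs attains this average. ∎

For the general model, apply Theorem 2 with $m=M/(n_{\max}+1)^3$. When $n_{\max}$ is bounded, this changes $\rho_H$ by only a constant factor. Theorem 1 exceeds the resulting lower bound by at most $\min\{\sqrt H,1+M\rho_H\}$, times logarithms and a factor $K^2\le\log_2^2M$. This gives the comparison stated in Section I.

## V. Related Work

The model is due to Tekin and van der Schaar [1], whose analysis builds on Yu and Mannor [6]. For drifting communicating MDPs with total variation $\mathcal B$, cumulative regret of order $\mathcal B^{1/3}T^{2/3}$ is obtained in [2] and [3]; see also [7]. The result in [3] requires knowledge of either the variation or the diameter. Thus the exponent $L^{1/3}$ at $\alpha=1$ is already known for communicating systems. Those bounds are polynomial in the diameter, the number of actions and the full state count $|\mathcal X|M$. Ours involves no diameter or action count, and it has the optimal factor $m^{1/3}$.

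Mao et al. [8] prove a lower bound for general drifting MDPs with the power $2/3$ of the diameter. Our factor $H^{2/3}$ at $\alpha=1$ is its counterpart for buffers, and it uses the same rare-transition device, which comes from [9]. Independent signs on successive blocks follow [10].

Exogenous structure is exploited by Wan et al. [11] and by Maran et al. [12]. The latter obtain the optimal square-root dependence on the number of exogenous Markov states. Both works consider episodes drawn from an unchanging model, with bounds polynomial in the episode length. Pla et al. [13] treat discounted problems with i.i.d. contexts and a sampling oracle.

| | [1] | [2], [3] | [12] | This paper |
|---|---|---|---|---|
| Drifting model | yes | yes | no | yes |
| Works without resets | yes | yes | no | yes |
| Needs mixing or finite diameter | yes | yes | no | no |
| Polynomial in number of queue states | no | yes | no | no |

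TABLE I. Comparison with the closest regret bounds.

SAI draws on Halpern's anchored iteration [14]. Lee, Bravo and Cominetti [15] combine anchoring with recursive estimation of increments under a generative model, and [16] extends that approach to one trajectory of a fixed weakly communicating MDP. Limiting the movement of iterates to reduce variance appears in [17]. The relation $\preceq$ is the classical Bishop–Phelps order, and the logarithmic damping follows Catoni [18]. What we add is the clock (4), the certified update (6), and the telescoping bound (10), which together remove the need for coverage.

The splitting in Lemma 5 follows the variance analysis of Azar, Osband and Munos [19]. Bayes-adaptive planning and the add-one predictor are classical.

## VI. Conclusion

We showed that offloading under drifting Markov demand can be learned with average regret of order $L^{1/(2\alpha+1)}$, up to logarithms, without ergodicity assumptions or knowledge of the drift. The lower bound matches the exponents of $L$, $T$ and the number of demand states. It also matches the exponent of the buffer size when $\rho_H\le1/M$.

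Outside that range a gap of at most $\sqrt H$ remains, and we have not determined the exact power of $K$. Our results concern regret rather than running time: ASO is centralized, its tables are exponential in $K$, and BAP plans over demand histories.

## References

[1] C. Tekin and M. van der Schaar, "An experts learning approach to mobile service offloading," in *Proc. Allerton Conference*, 2014.

[2] R. Ortner, P. Gajane, and P. Auer, "Variational regret bounds for reinforcement learning," in *Proc. UAI*, 2019.

[3] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[4] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, 2000.

[5] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

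[6] J. Y. Yu and S. Mannor, "Online learning in Markov decision processes with arbitrarily changing rewards and transitions," in *Proc. GameNets*, 2009.

[7] W. C. Cheung, D. Simchi-Levi, and R. Zhu, "Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism," in *Proc. ICML*, 2020.

[8] W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi, and T. Başar, "Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control," arXiv:2010.03161.

[9] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *JMLR*, vol. 11, 2010.

[10] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," in *Proc. NIPS*, 2014.

[11] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, "Exploiting exogenous structure for sample-efficient reinforcement learning," arXiv:2409.14557.

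[12] D. Maran, D. Salaorni, and M. Restelli, "Learning in Markov decision processes with exogenous dynamics," arXiv:2603.02862.

[13] C. Pla, H. Richard, M. Abeille, and V. Perchet, "Minimax PAC bounds for learning in exogenous contextual MDPs," arXiv:2606.25170.

[14] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[15] J. Lee, M. Bravo, and R. Cominetti, "Near-optimal sample complexity for MDPs via anchoring," arXiv:2502.04477.

[16] J. Lee, E. K. Ryu, and V. Aggarwal, "Learning policy from a single trajectory in average-reward Markov decision process," arXiv:2606.16729.

[17] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Truncated variance reduced value iteration," arXiv:2405.12952.

[18] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, 2012.

[19] M. G. Azar, I. Osband, and R. Munos, "Minimax regret bounds for reinforcement learning," in *Proc. ICML*, 2017.
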